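# Bayesian Inference with Projected Log-Concave Densities: A Sharp Threshold for Nonnegativity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a Gaussian posterior onto the nonnegative orthant produces exact zeros at the cost of a least squares problem, but the implicit prior depends on the data. We determine how much boundary mass a genuine posterior of the same form can carry while remaining tractable in the worst case. Give each of the $n$ components a prior atom at zero. Let $c$ be the ratio of the atom to the adjacent density, measured in conditional standard deviations of the unconstrained posterior, whose precision matrix we assume positive definite. If $c\le(2\log n)^{-1/2}$, then for every forward operator and all data, the posterior is close in total variation to the Euclidean projection of an explicit log-concave density. A rejection step removes the error and gives a polynomial-time sampler. If $c$ exceeds this threshold by any fixed factor, no polynomial-time sampler exists unless $\mathrm{NP}=\mathrm{RP}$. Under the stronger condition $c\le(2\log(16\kappa n))^{-1/2}$, where $\kappa$ is a condition number, the ordinary Gibbs sampler mixes from an explicit start in $\kappa n$ updates, up to logarithmic factors.

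## 1. Introduction

In many inverse problems the unknown $x\in\mathbb R^n$ is nonnegative, and many of its components are expected to vanish. A posterior with a density on $\mathbb R^n$ gives this event probability zero. Consider the Gaussian posterior proportional to $e^{-Q}$, where

$$Q(x)=\frac\lambda2\|Ax-b\|_2^2+\frac\delta2\|Lx\|_2^2,\qquad H=\lambda A^TA+\delta L^TL\succ0. \tag{1.1}$$

Bardsley and Fox [2] and Bardsley and Hansen [3] obtained exact zeros by solving randomized nonnegative least squares problems. This amounts to projecting the Gaussian posterior onto $\mathbb R^n_+$ in the norm induced by $H$. Everink, Dong and Andersen [5] extended the construction to convex sets and proved that, on each face of a polyhedron, the projected distribution has a density proportional to $e^{-Q}$. On the orthant it therefore has the form

$$\pi_w(dx)\ \propto\ e^{-Q(x)}\sum_{S\subseteq\{1,\dots,n\}}w(S)\,\Delta_0(dx_S)\,dx_{S^c},\qquad x\ge0, \tag{1.2}$$

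where $\Delta_0$ is the unit mass at zero. They interpreted (1.2) as the posterior of an implicit prior and derived a hierarchical Gibbs sampler from this interpretation.

However, the weights $w$ produced by the projection depend on $b$, as Laumont, Dong and Andersen [10] point out, so Bayes' rule does not hold. Fixing the weights in advance restores Bayes' rule. But (1.2) is a mixture of $2^n$ pieces that is not log-concave, and the least squares sampler no longer applies. This leaves open whether one can have a data-independent prior, a posterior of the form (1.2), and efficient sampling at the same time.

For product weights, (1.2) is a spike-and-slab posterior. The sampling guarantees known to us for such posteriors need conditions on the forward operator or on the data. Yang, Wainwright and Jordan [15] use restricted eigenvalue and signal strength conditions. Montanari and Wu [12] use a spectral condition. Kumar, Sarkar, Tian and Zhu [8, 9] treat random designs with data drawn from the model. These results allow much sparser priors than ours, but they do not cover arbitrary ill-conditioned operators.

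In this paper, we locate the worst-case threshold, including its constant. Suppose that $H_{ii}\le1$ for all $i$, and write $\tau_*=(2\log n)^{-1/2}$.

* For $w(S)=\tau^{|S|}$ with $\tau\le\tau_*$, the posterior is within total variation distance $\tau_*$ of a projected log-concave density. It can be sampled in polynomial time for all $A$, $L$ and $b$ (Theorems 2.4 and 3.2).
* If $\tau\le(2\log(16\kappa n))^{-1/2}$, where $\kappa$ is the coordinatewise condition number of $H$, then a suitably started Gibbs sampler mixes in $\kappa n$ updates, up to logarithmic factors (Theorems 2.5 and 3.2).
* For every $\gamma>0$ there is $a>0$ such that sampling is NP-hard for all weights with $((1+\gamma)\tau_*)^{|S|}\le w(S)\le n^{a|S|}$. These weights need not be products, and they may even depend on the instance (Theorem 4.1).

Several ingredients come from earlier work. Creating atoms by projecting a continuous latent variable appears in [13, 14], and the term "sticky" is used as in [4]. Our Gibbs analysis adapts the triangular transport argument of Ascolani, Lavenant and Zanella [1] for log-concave targets. Coupling many variables to a common level in a hardness reduction is in the spirit of [6]. The main new observation is that exponential latent tails make the latent posterior log-concave up to a small amount of missing mass, which can be bounded one coordinate at a time.

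Section 2 develops the theory for smooth convex $Q$. Section 3 applies it to linear inverse problems and to the hierarchical model of [5]. Section 4 proves hardness above the threshold.

## 2. Projected log-concave distributions

In this section, we represent a distribution with mass on all faces of the orthant by a log-concave density, and we use the same idea to analyze its Gibbs sampler. We write $u_+$ for the componentwise positive part of $u$, which is its Euclidean projection onto $\mathbb R^n_+$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.1. Sticky distributions

The following assumption holds throughout the section.

**Assumption 2.1.** The function $Q\in C^2(\mathbb R^n)$ is convex, $Q(x)\to\infty$ as $\|x\|_2\to\infty$ in $\mathbb R^n_+$, and $\partial_i^2Q\le h_i$ for constants $h_i>0$.

For (1.1), we can take $h_i=H_{ii}$. Logistic regression with a Gaussian prior is another example.

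**Definition 2.2.** For $\tau_1,\dots,\tau_n>0$, the sticky distribution on $\mathbb R^n_+$ is

$$\pi(dx)=\frac1Z\,e^{-Q(x)}\prod_{i=1}^n\big(\tau_i\Delta_0(dx_i)+dx_i\big). \tag{2.1}$$

We associate with it the numbers

$$c_i=\tau_i\sqrt{h_i},\qquad \varepsilon_i=c_i\,e^{-1/(2c_i^2)},\qquad \mathcal E=\sum_{i=1}^n\varepsilon_i .$$

The constant $Z$ is finite because a convex coercive function grows at least linearly. Since $\varepsilon_i$ increases with $c_i$, we have, for $M\ge2$,

$$\max_ic_i\le(2\log M)^{-1/2}\quad\Longrightarrow\quad\mathcal E\le\frac{n}{M\sqrt{2\log M}}\le\frac nM. \tag{2.2}$$

Put $\ell(u)=\sum_iu_i/\tau_i$ and $G=Q+\ell$, and define on $\mathbb R^n$

$$W(u)=G(u_+)-\ell(u)=Q(u_+)+\sum_{i:\,u_i<0}\frac{|u_i|}{\tau_i}.$$

Integrating $e^{-W}$ over $u_i<0$ produces the factor $\tau_i$. Hence $\rho=e^{-W}/Z$ is a probability density, and $U\sim\rho$ implies $U_+\sim\pi$.

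In general, $W$ is not convex. Across the hyperplane $u_i=0$, its $i$th partial derivative jumps from $-1/\tau_i$ to $\partial_iQ$, and this jump can be negative. We therefore compare $W$ with

$$\widetilde W(u)=\min\{G(z):\ z\ge u,\ z\ge0\}-\ell(u). \tag{2.3}$$

This function is convex, because it is a partial minimum of a convex function over a convex set of pairs $(z,u)$. Taking $z=u_+$ shows that $\widetilde W\le W$.

### 2.2. Analytic example

Let $Q(x)=\frac12\|x-\mu\|_2^2$. The components are then independent under $\pi$, and

$$\pi(x_i=0)=\frac{\tau_i\varphi(\mu_i)}{\tau_i\varphi(\mu_i)+\Phi(\mu_i)}. \tag{2.4}$$

For $\mu_i=0$ and $\tau_i=\tau_*$, this probability is of order $(\log n)^{-1/2}$. It is about $0.16$ for $n=10^4$.

The projection of $\mathcal N(\mu,I)$ onto the orthant also has the form (2.1), but with the data-dependent values $\tau_i=\Phi(-\mu_i)/\varphi(\mu_i)$. These behave like $1/\mu_i$ for large $\mu_i$. Thus $\tau_*$ is asymptotically the value that the projection uses at $\mu_i=\sqrt{2\log n}$, the greatest height at which one expects a zero among $n$ components.

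### 2.3. Log-concave representation

The next lemma bounds the mass added by (2.3) in one dimension.

**Lemma 2.3.** Let $q:[0,\infty)\to\mathbb R$ be convex and bounded below, and suppose that $q(s)-hs^2/2$ is concave for some $h>0$. For $\tau>0$, define

$$v(u)=q(u_+)+\frac{u_+-u}\tau,\qquad \tilde v(u)=\min_{s\ge u_+}\Big\{q(s)+\frac{s-u}\tau\Big\}.$$

Then, with $c=\tau\sqrt h$,

$$\int_{\mathbb R}e^{-\tilde v}\le\big(1+c\,e^{-1/(2c^2)}\big)\int_{\mathbb R}e^{-v}.$$

*Proof.* The two convexity conditions make $q$ continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. Let $s_0$ minimize the convex function $q(s)+s/\tau$. If $s_0=0$, this function is nondecreasing and $\tilde v=v$.

Otherwise $q'(s_0)=-1/\tau$. We then have $\tilde v=v$ on $[s_0,\infty)$, and $\tilde v(u)=q(s_0)+(s_0-u)/\tau$ for $u\le s_0$. Hence

$$\int_{-\infty}^{s_0}e^{-\tilde v}=\tau e^{-q(s_0)}.$$

Concavity gives $q(s_0+r)\le q(s_0)-r/\tau+hr^2/2$, so

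$$\int_{s_0}^\infty e^{-v}\ \ge\ e^{-q(s_0)}\int_0^\infty e^{r/\tau-hr^2/2}\,dr\ \ge\ e^{-q(s_0)}\,\frac{e^{1/(2c^2)}}{\sqrt h}.$$

The first integral is therefore at most $c\,e^{-1/(2c^2)}$ times the second, which proves the claim. ∎

Both convexity conditions survive minimization over the other coordinates. For this reason, the following theorem involves only the diagonal of the Hessian of $Q$.

**Theorem 2.4.** Under Assumption 2.1, the constant $\widetilde Z=\int e^{-\widetilde W}$ satisfies

$$Z\le\widetilde Z\le Z\prod_{i=1}^n(1+\varepsilon_i)\le Ze^{\mathcal E}.$$

Let $U$ have the log-concave density $\tilde\rho=e^{-\widetilde W}/\widetilde Z$.

(a) The law of $U_+$ is within total variation distance $\mathcal E$ of $\pi$.

(b) Accept $U$ with probability $e^{\widetilde W(U)-W(U)}$. Acceptance has probability at least $e^{-\mathcal E}$, and conditionally on acceptance, $U_+$ has exactly the law $\pi$.

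*Proof.* For $0\le k\le n$, define

$$W^{(k)}(u)=\min\big\{G(z):\ z_i\ge(u_i)_+\text{ for }i\le k,\ \ z_i=(u_i)_+\text{ for }i>k\big\}-\ell(u).$$

Then $W^{(0)}=W$ and $W^{(n)}=\widetilde W$. Fix $k\ge1$ and all components of $u$ except $u_k$. For $s\ge0$, let $q(s)$ be the minimum of

$$Q(z)+\sum_{i\ne k}\frac{z_i-u_i}{\tau_i}$$

subject to $z_k=s$, to $z_i\ge(u_i)_+$ for $i<k$, and to $z_i=(u_i)_+$ for $i>k$.

The function $q$ is bounded below, and it is convex by partial minimization. The feasible set for the components $i\neq k$ does not depend on $s$. Hence $q(s)-h_ks^2/2$ is an infimum of concave functions and is concave.

As functions of $u_k$, the potentials $W^{(k-1)}$ and $W^{(k)}$ are precisely $v$ and $\tilde v$ of Lemma 2.3. Applying the lemma and integrating over the other components gives

$$\int e^{-W^{(k)}}\le(1+\varepsilon_k)\int e^{-W^{(k-1)}}.$$

This proves the upper bound on $\widetilde Z$. The lower bound follows from $\widetilde W\le W$.

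Finally, $\tilde\rho\,e^{\widetilde W-W}=(Z/\widetilde Z)\rho$, which proves (b). It also gives $\tilde\rho\ge e^{-\mathcal E}\rho$. The distance between $\tilde\rho$ and $\rho$ is thus at most $1-e^{-\mathcal E}\le\mathcal E$, and projecting proves (a). ∎

### 2.4. Convergence of the Gibbs sampler

Let $P$ be the kernel that chooses a component uniformly at random and resamples it from its conditional distribution under $\pi$. Running this sampler requires no optimization, and the latent variables appear only in its analysis. We write $D$ for relative entropy.

**Theorem 2.5.** Under Assumption 2.1, suppose that $\nabla^2Q\succeq\kappa^{-1}\operatorname{diag}(h_1,\dots,h_n)$. For every initial distribution $\nu$ with $D(\nu\|\pi)<\infty$,

$$D(\nu P^k\|\pi)\le\Big(1-\frac1{\kappa n}\Big)^kD(\nu\|\pi)+\kappa\mathcal E. \tag{2.5}$$

If moreover $\kappa\mathcal E\le1/16$, then $\|\nu P^k-\pi\|_{\mathrm{TV}}\le\eta$ whenever $\eta\in(0,1)$ and

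$$k\ge C\kappa n\big(\log(2+D(\nu\|\pi))+\log^2(2/\eta)\big), \tag{2.6}$$

where $C$ is a universal constant.

The contraction factor in (2.5) is the one obtained in [1] for densities without atoms.

*Proof.* Put $t=1/\kappa\in(0,1]$, and let the subscript $-i$ denote omission of component $i$. After component $i$ is resampled, the relative entropy equals $D(\nu_{-i}\|\pi_{-i})$. By convexity of $D$ and iteration, (2.5) follows from

$$\sum_{i=1}^nD(\nu_{-i}\|\pi_{-i})\le(n-t)\,D(\nu\|\pi)+\mathcal E. \tag{2.7}$$

By truncation of the density and lower semicontinuity of $D$, it suffices to prove (2.7) when $d\nu/d\pi$ lies between two positive constants. Define

$$f(u)=\frac{d\nu}{d\pi}(u_+),\qquad p=f\rho,\qquad f_i=\frac{p_{-i}}{\rho_{-i}}.$$

Then $D(p\|\rho)=D(\nu\|\pi)$. By data processing, $D(p_{-i}\|\rho_{-i})\ge D(\nu_{-i}\|\pi_{-i})$.

*Transport.* Let $T$ be the Knothe–Rosenblatt map from $p$ to $\rho$. Its component $T_i$ depends only on $u_1,\dots,u_i$, and it is the monotone rearrangement between the corresponding conditional densities. These densities are positive. Hence $T_i$ is an increasing, locally absolutely continuous function of $u_i$, with derivative

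$$J_i(u)=\frac{p(u_i\mid u_{<i})}{\rho(T_i(u)\mid T_{<i}(u))}$$

almost everywhere. Multiplying these identities gives

$$\sum_i\log J_i(u)=\log f(u)+W(T(u))-W(u). \tag{2.8}$$

*Energy.* Let $u^i=u+t(T_i(u)-u_i)e_i$, and let $W_i$ be the relaxation of $W$ in component $i$ alone:

$$W_i(u)=\min\{G(z):\ z_i\ge(u_i)_+,\ z_{-i}=(u_{-i})_+\}-\ell(u).$$

Write $x=u_+$ and $y=T(u)_+$. Convexity of the positive part shows that $x+t(y_i-x_i)e_i$ is feasible in the definition of $W_i(u^i)$. Using first $\partial_i^2G\le h_i$ and then $\nabla^2G\succeq t\operatorname{diag}(h_1,\dots,h_n)$, we obtain

$$\begin{aligned}\sum_i\big(W_i(u^i)-W(u)\big)&\le t\,\nabla G(x)^T(y-x)+\frac{t^2}2\sum_ih_i(y_i-x_i)^2-t\,\ell(T(u)-u)\\&\le t\big(W(T(u))-W(u)\big).\end{aligned}\tag{2.9}$$

*Entropy.* Define

$$R_i(u)=e^{W(u)-W_i(u^i)}\,\big(1-t+tJ_i(u)\big)\,\frac{f_i(u_{-i})}{f(u)}.$$

For fixed $u_{-i}$, the derivative of the $i$th component of $u^i$ with respect to $u_i$ is $1-t+tJ_i$. A change of variables and Lemma 2.3 give

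$$\int R_i\,p\,du_i\le\frac{f_i(u_{-i})}Z\int e^{-W_i}\,du_i\le(1+\varepsilon_i)\,p_{-i}(u_{-i}).$$

By Jensen's inequality, $\mathbb E_p\log R_i\le\varepsilon_i$. On the other hand, $1-t+tJ_i\ge J_i^t$, so (2.8) and (2.9) imply

$$\sum_i\log R_i(u)\ge\sum_i\log f_i(u_{-i})-(n-t)\log f(u).$$

Taking expectations under $p$ proves (2.7).

*Total variation.* Suppose that $\kappa\mathcal E\le1/16$. By (2.5), the relative entropy is at most $1/8$ at all times after $O(\kappa n\log(2+D(\nu\|\pi)))$ updates. At such a time, let $g$ be the density of the chain with respect to $\pi$, and suppose that its distance $d$ from $\pi$ is at least $\eta$. Write

$$g\pi-\pi=d\,(\nu^+-\nu^-),\qquad \nu^+=\frac{(g-1)_+}d\,\pi,\qquad\nu^-=\frac{(1-g)_+}d\,\pi .$$

Both $\nu^+$ and $\nu^-$ are probability measures. Since $\int g(\log g)_+\,d\pi\le1/8+1/e<1$, they satisfy

$$D(\nu^\pm\|\pi)\le\log(1/d)+1/d\le2/\eta .$$

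After $\lceil\kappa n\log(32/\eta)\rceil$ further updates, (2.5) brings both relative entropies to at most $1/8$. By Pinsker's inequality, both measures are then within $1/4$ of $\pi$, and hence within $1/2$ of each other. The distance of the chain from $\pi$ is now at most $d/2$. Repeating this $\lceil\log_2(1/\eta)\rceil$ times proves (2.6). ∎

## 3. Bayesian linear inverse problems with nonnegativity constraints

In this section, we return to the quadratic function (1.1), with $A\in\mathbb R^{m\times n}$, $\lambda>0$ and $\delta\ge0$. We first show that no prior reproduces the projected Gaussian posterior when $A$ is injective. We then give a data-independent replacement and its hierarchical version.

### 3.1. The projected Gaussian posterior

The following proposition makes the observation of [10] precise for general convex sets.

**Proposition 3.1.** Let $A$ be injective and let $\mathbf C\subseteq\mathbb R^n$ be nonempty, closed and convex. Suppose that a single $\sigma$-finite prior, combined with the likelihood $\exp(-\frac\lambda2\|Ax-b\|_2^2)$, gives for every $b$ the $H$-projection of the Gaussian posterior onto $\mathbf C$. Then $\mathbf C$ is an affine subspace.

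*Proof.* The Gaussian mean $\mu=\lambda H^{-1}A^Tb$ ranges over all of $\mathbb R^n$. Change coordinates so that $H=I$. Let $\Pi$ be the projection onto $\mathbf C$, and let $P_\mu$ be the law of $z=\Pi(\mu+g)$ with $g\sim\mathcal N(0,I)$.

Bayes' rule gives $dP_\mu/dP_0\propto e^{\mu^Tz}$. The Jacobian of $\mu\mapsto\mathbb Ez$ is therefore $\operatorname{Cov}(z)$. Differentiating the Gaussian density shows that the same Jacobian is $\mathbb E[zg^T]$. Take traces at $\mu=0$, and let $(g',z')$ be an independent copy of $(g,z)$. Then

$$\mathbb E\big[(z-z')^T(g-z)+(z'-z)^T(g'-z')\big]=0.$$

Both terms are nonnegative by the optimality condition for the projection. They are also continuous, so they vanish for all $g$ and $g'$. Taking $g'\in\mathbf C$ shows that $g-\Pi(g)$ is always orthogonal to $\mathbf C-\mathbf C$. For $g$ in the affine hull of $\mathbf C$, this forces $g=\Pi(g)\in\mathbf C$. ∎

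### 3.2. Constrained prior and sampling

Consider instead the prior

$$e^{-\frac\delta2\|Lx\|_2^2}\prod_{i=1}^n\big(\tau_i\Delta_0(dx_i)+dx_i\big),\qquad x\ge0. \tag{3.1}$$

The numbers $\tau_i$ may be chosen using $A$, $L$, $\lambda$ and $\delta$, but not $b$. The posterior is the sticky distribution (2.1). It gives positive probability to the relative interior of every face, and on each face its density is proportional to $e^{-Q}$. By Theorem 2.4, the following procedure samples it exactly.

> **Sampler 1 (projected log-concave sampler).**
> 1. Draw $U$ from the log-concave density proportional to $e^{-\widetilde W}$.
> 2. With probability $e^{\widetilde W(U)-W(U)}$, return $U_+$. Otherwise repeat step 1.

Evaluating $\widetilde W$ amounts to solving a least squares problem with lower bounds.

In complexity statements, all inputs are rational. *Sampling with accuracy $\eta$* means that the output is within total variation distance $\eta$ of a true sample rounded up to a prescribed number of binary places. This number counts toward the input length. Rounding up preserves the zero pattern.

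**Theorem 3.2.** Let $n\ge2$, let $H\succ0$, and let $b$ be arbitrary.

(a) If $\tau_i^2H_{ii}\le1/(2\log n)$ for all $i$, then the posterior of (3.1) can be sampled with accuracy $\eta$ in time polynomial in the input length and $1/\eta$.

(b) Let $H\succeq\kappa^{-1}\operatorname{diag}(H)$. If $\tau_i^2H_{ii}\le1/(2\log(16\kappa n))$ for all $i$, then the Gibbs sampler, started from the product distribution of Lemma A.1, is within total variation distance $\eta$ of the posterior after

$$O\big(\kappa n\,(\log(\kappa n)+\log^2(2/\eta))\big)$$

updates.

*Proof.* For (a), we use two known results. Convex quadratic programs with rational data can be solved in polynomial time [7]. Also, suppose that $V$ is convex and $\Lambda$-Lipschitz on $[-R,R]^n$, with $R,\Lambda\geq2$, and is given by an evaluation oracle. Then the density proportional to $e^{-V}$ on this cube can be sampled with accuracy $\eta$ in time polynomial in $n$, $\log(R\Lambda)$, $1/\eta$ and the output precision. This follows from the rounding and sampling algorithms of [11].

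The least eigenvalue of $H$ is at least $2^{-\mathrm{poly}}$, where poly denotes a polynomial in the input length. Hence $Q(z)\ge\|z\|_2-K$ for some $K\le2^{\mathrm{poly}}$. Since $\ell(z-u)\ge\|z-u\|_2/\max_i\tau_i$ for $z\ge u$, we get

$$\widetilde W(u)\ge\frac{\|u\|_2}{\max(1,\max_i\tau_i)}-K,\qquad 0\le\widetilde W\le W.$$

These bounds give a cube that carries all but $\eta/100$ of the mass of $\tilde\rho$, with $\log R$ polynomial. Together with convexity, they also give a Lipschitz constant on this cube with $\log\Lambda$ polynomial. Thus step 1 of Sampler 1 can be performed with accuracy $\eta/20$ in polynomial time. By (2.2) and Theorem 2.4, the exact acceptance probability is at least $1/e$. Stopping after $O(\log(2/\eta))$ trials therefore gives accuracy $\eta$.

For (b), (2.2) gives $\kappa\mathcal E\le1/16$. Now apply Theorem 2.5 and Lemma A.1. ∎

Each Gibbs update returns either zero or a truncated normal variable, with probabilities given by (2.4) after rescaling. Thus $n$ updates cost about one multiplication by $H$.

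The theorem also applies to any simplicial cone $V\mathbb R^n_+$ with $V$ invertible, after replacing $H$ by $V^THV$. Nonnegative nondecreasing signals are an example.

### 3.3. Bayesian hierarchical model

Suppose that $L$ is injective. Fix $\omega>0$ and take $\tau_i=\omega/\sqrt\delta$. The prior (3.1) is then proportional to

$$e^{-\frac\delta2\|Lx\|_2^2}\prod_i\big(\omega\Delta_0(dx_i)+\sqrt\delta\,dx_i\big).$$

The substitution $x\mapsto x/\sqrt\delta$ shows that the total mass of this measure does not depend on $\delta$. Let $\|x\|_0$ be the number of nonzero components of $x$. With independent hyperpriors $\lambda\sim\Gamma(\alpha_\lambda,\beta_\lambda)$ and $\delta\sim\Gamma(\alpha_\delta,\beta_\delta)$, we obtain

$$\begin{aligned}\lambda\mid x,\delta,b&\sim\Gamma\big(\tfrac m2+\alpha_\lambda,\ \tfrac12\|Ax-b\|_2^2+\beta_\lambda\big),\\ \delta\mid x,\lambda,b&\sim\Gamma\big(\tfrac12\|x\|_0+\alpha_\delta,\ \tfrac12\|Lx\|_2^2+\beta_\delta\big).\end{aligned}$$

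These are the hyperparameter updates of [3, 5]. If their projection step is replaced by Sampler 1, or by a fixed number of Gibbs updates of $x$, the resulting chain leaves a genuine joint posterior invariant. Theorem 3.2(a) applies to the $x$-step whenever

$$\omega^2\Big(\frac\lambda\delta\|Ae_i\|_2^2+\|Le_i\|_2^2\Big)\le\frac1{2\log n}\quad\text{for all }i.$$

We do not analyze the mixing time of the outer chain.

## 4. Hardness above the threshold

In this section, we show that the constant in Theorem 3.2(a) is optimal, and that non-product weights of comparable size do not avoid the obstruction.

**Theorem 4.1.** For every $\gamma>0$ there is $a>0$ with the following property. Assign weights $w$ to each rational instance of (1.1) with $\max_iH_{ii}\le1$, in any way such that, for all sufficiently large $n$,

$$\Big(\frac{1+\gamma}{\sqrt{2\log n}}\Big)^{|S|}\le w(S)\le n^{a|S|}\qquad\text{for all }S\subseteq\{1,\dots,n\}. \tag{4.1}$$

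If a randomized polynomial-time algorithm samples $\pi_w$ with accuracy $1/2$ on all these instances, then $\mathrm{NP}=\mathrm{RP}$.

*Proof.* By [16], it is NP-hard to approximate the independence number of an $N$-vertex graph within a factor $\sqrt N$. We show that a posterior sample yields such an approximation.

*The instance.* We may assume $\gamma\le1$. Put $\theta=(1+\gamma/2)^{-2}\in[4/9,1)$. Choose an integer $q$ with $(1-\theta)(q+1)>4$, and set $a=1/(3q+3)$. Given a graph with $N$ vertices, edge set $E$ and independence number $\alpha$, define

$$k=N^q,\qquad n=Nk+N+|E|,\qquad T=\big\lceil\sqrt{2\theta\log n}\,\big\rceil,\qquad B=k\varphi(T).$$

All estimates below are for large $N$. Since $\varphi(T)=n^{-\theta+o(1)}$, the choice of $q$ gives

$$B/T\ge N^3. \tag{4.2}$$

The $n$ unknowns are $x_{v1},\dots,x_{vk}$ and $s_v$ for each vertex $v$, together with $r_e$ for each edge $e$. Writing $y_v=s_v/n^2$, let

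$$2Q=\sum_{v,j}(x_{vj}-T-y_v)^2+\sum_{e=uv}\big(r_e-n(y_u+y_v-3T)\big)^2+\sum_vy_v^2 .$$

This has the form (1.1), and $H$ is positive definite. The diagonal entries of $H$ equal $1$ for $x_{vj}$ and $r_e$. For $s_v$, they are at most $(k+Nn^2+1)/n^4\le1$.

*Reduction to the variables $y_v$.* Put $\tau_-=(1+\gamma)/\sqrt{2\log n}$ and $\tau_+=n^a$. By (4.1), the unnormalized posterior lies between the unnormalized sticky measures with constant parameters $\tau_-$ and $\tau_+$. For a constant parameter $\tau$, integrate out all $x_{vj}$ and $r_e$. Up to a factor independent of $\tau$, the result is

$$\prod_{uv\in E}\psi_\tau\big(n(y_u+y_v-3T)\big)\ \prod_v\psi_\tau(T+y_v)^k\,e^{-y_v^2/2}\big(\tau\Delta_0(dy_v)+n^2dy_v\big), \tag{4.3}$$

where $\psi_\tau=\Phi+\tau\varphi$. All masses below are measured with this common factor removed.

*Lower bound on the total mass.* We have $\tau_-T\ge(1+\gamma)/(1+\gamma/2)\ge1+\gamma/3$. The inequality $\Phi(-t)\le\varphi(t)/t$ therefore gives

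$$\psi_{\tau_-}(t)\ge1+\frac{\gamma\,\varphi(t)}{3T}\qquad\text{for }t\ge T. \tag{4.4}$$

This is the only step that needs $\tau_-$ to exceed the threshold.

Fix a maximum independent set. Restrict to $y_v\in(0,1/T)$ on this set and to $y_v\in(3T,3T+1)$ elsewhere. Every edge factor in (4.3) is then at least $1/2$, and every factor $\psi_{\tau_-}(T+y_v)$ is at least $1$. On the independent set, $\varphi(T+y_v)\ge e^{-3/2}\varphi(T)$. By (4.4), there is $c_\gamma>0$ such that the total mass is at least

$$\exp\big(c_\gamma\alpha B/T-O(N^2\log n)\big). \tag{4.5}$$

*Upper bounds.* Call $v$ *low* if $y_v\le T$, and let $I$ be the set of low vertices. Since $\psi_{\tau_+}(t)\le\exp(\tau_+\varphi(t))$, the factor $\psi_{\tau_+}(T+y_v)^k$ is always at most $e^{\tau_+B}$. If $v$ is not low, this factor is at most $e$, because

$$k\tau_+\varphi(2T)\le n^{1+a-4\theta}\le1.$$

Every edge factor is at most $n$. If both endpoints are low, its argument is at most $-n$, so the factor is at most $ne^{-n^2/2}$. Finally, $e^{-y^2/2}(\tau_+\Delta_0(dy)+n^2dy)$ has mass at most $n^3$.

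As $N\tau_+B\le n^{4/3}$, the event that $I$ is not independent has mass at most

$$\exp\big(n^{4/3}-n^2/2+O(N^2\log n)\big).$$

The event $|I|\le c_\gamma\alpha/(2T\tau_+)$ has mass at most

$$\exp\big(c_\gamma\alpha B/(2T)+O(N^2\log n)\big).$$

By (4.2) and $\alpha\ge1$, both masses are negligible compared with (4.5).

*Conclusion.* We have $T\tau_+=O(N^{1/3}\sqrt{\log N})$. Hence, with posterior probability $1-o(1)$, the set $I$ is independent and has size at least $\alpha/\sqrt N$. Whether $s_v\le n^2T$ can be read from the rounded sample, so the assumed sampler finds such a set with probability at least $1/3$. Repeating it and keeping the largest independent set found gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$. ∎

The example of Section 2.2 shows how the projected Gaussian avoids this obstruction. At height $t$ it uses the weight $\tau=\Phi(-t)/\varphi(t)$, for which $\psi_\tau(t)=1$ exactly. The dependence on the data that violates Bayes' rule thus also removes the gain in (4.4).

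## 5. Conclusion

We have studied posteriors on the nonnegative orthant that are proportional to a Gaussian on every face. For product weights, worst-case sampling has a sharp threshold at $\tau\sqrt{2\max_iH_{ii}\log n}=1$. Up to the threshold, a data-independent prior gives a posterior that is a projected log-concave density, apart from a rejection step. Above it by any fixed factor, sampling is NP-hard. With $\log(16\kappa n)$ in place of $\log n$, the ordinary Gibbs sampler suffices.

The tractable priors produce fewer zeros than the projected Gaussian. In the denoising example with zero data, the probability of a zero is of order $(\log n)^{-1/2}$ rather than $1/2$. Theorem 4.1 shows that this loss is unavoidable in the worst case for the weights it covers. It does not exclude efficient sampling for particular forward operators, or for priors whose densities on the faces are not Gaussian.

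Our positive results do not cover boxes or general polyhedra, because the proof of Lemma 2.3 uses the unbounded half-line above $s_0$. The thresholds for those sets, and the mixing time of the hierarchical chain, are left for further work.

## Appendix A. A starting distribution

Under the assumptions of Theorem 2.5, let $\hat x$ minimize $Q$ on $\mathbb R^n_+$, and put $g=\nabla Q(\hat x)$. For $\beta>0$, define the product measure

$$M_\beta(dx)=\prod_i\exp\Big(-g_i(x_i-\hat x_i)-\frac{\beta h_i}2(x_i-\hat x_i)^2\Big)\big(\tau_i\Delta_0(dx_i)+dx_i\big)$$

on $\mathbb R^n_+$, and let $Z_\beta$ be its total mass.

**Lemma A.1.** If $c_i\le1$ for all $i$, then $\nu_0=M_n/Z_n$ satisfies $D(\nu_0\|\pi)\le n\log(2\sqrt{\kappa n})$.

*Proof.* A positive semidefinite $n\times n$ matrix is at most $n$ times its diagonal. Together with strong convexity, this gives

$$M_n\le Ze^{Q(\hat x)}\pi\le M_{1/\kappa}.$$

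Hence $d\nu_0/d\pi\le Z_{1/\kappa}/Z_n$. We bound this ratio one component at a time.

Optimality gives $g_i\ge0$ and $g_i\hat x_i=0$, so $g_i(x_i-\hat x_i)\ge0$ on $[0,\infty)$. Contracting this half-line toward $\hat x_i$ by the factor $(\kappa n)^{-1/2}$ shows that the continuous mass for $\beta=1/\kappa$ is at most $\sqrt{\kappa n}$ times that for $\beta=n$.

If $\hat x_i=0$, the two atoms are equal. Otherwise $g_i=0$. The atom for $\beta=1/\kappa$ is then at most $\tau_i$, while the continuous mass for $\beta=n$ is at least $(nh_i)^{-1/2}$. In both cases, the ratio of the masses is at most $\sqrt{\kappa n}+c_i\sqrt n\le2\sqrt{\kappa n}$. ∎
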